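\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ve}{\bs{e}}\newcommand{\vv}{\bs{v}}\newcommand{\vw}{\bs{w}}
\newcommand{\vx}{\bs{x}}\newcommand{\vy}{\bs{y}}\newcommand{\vd}{\bs{d}}
\newcommand{\vxi}{\bs{\xi}}\newcommand{\vzeta}{\bs{\zeta}}\newcommand{\veta}{\bs{\eta}}
\newcommand{\mA}{\bs{A}}\newcommand{\mB}{\bs{B}}\newcommand{\mD}{\bs{D}}
\newcommand{\mG}{\bs{G}}\newcommand{\mH}{\bs{H}}\newcommand{\mM}{\bs{M}}
\newcommand{\mQ}{\bs{Q}}\newcommand{\mR}{\bs{R}}\newcommand{\mT}{\bs{T}}
\newcommand{\mV}{\bs{V}}\newcommand{\mS}{\bs{\Sigma}}\newcommand{\mI}{\mathbf{I}}
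\newcommand{\cE}{\mathcal{E}}\newcommand{\cK}{\mathcal{K}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cY}{\mathcal{Y}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Multitaper Estimation with Tapers Learned from a Single Record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Slepian tapers in Thomson's multitaper method are chosen without looking at the data, and the error bounds for the method deteriorate with the largest value of the spectrum. An oracle that knew the spectrum outside the band of interest could choose better tapers. We show that such tapers can be learned, in polynomial time, from the same $N$ samples to which they are applied. Take a stationary complex Gaussian process with an arbitrary spectral measure, and broaden this measure by $N^{-a}$ for a fixed integer $a\ge4$. We prove that, with high probability, one record determines the full $N\times N$ covariance matrix of the broadened spectrum to within a factor $\exp(O(\log^7N))$ in every direction, whatever its condition number. Now suppose that the spectrum is flat around the band, and that the oracle's effective number of tapers for the broadened spectrum is $K\gg\log^{16}N$. Then learning costs only $O(\log^8N)$ tapers, and outside an event of negligible probability the relative mean squared error is at most $(1+o(1))/K$. For spectra that are insensitive to the broadening, such as step functions with arbitrary heights and widths at least $N^{3-a}$, this matches a lower bound for all estimators that are given the out-of-band spectrum, including the constant. For such spectra, flat or not, we also show that local likelihood ratios for the in-band spectrum can be approximated without knowing the out-of-band spectrum.
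\end{abstract}

\section{Introduction}

A finite record of a stationary process mixes its frequencies. Whenever we estimate the power spectrum $S(f)$ from $N$ samples, some power from outside the band $[f-W,f+W]$ leaks into the estimate. Thomson's multitaper method \cite{Thomson} limits this leakage by using the discrete prolate spheroidal sequences of Slepian \cite{Slepian} as tapers. About $2NW$ of them are concentrated in the band, and averaging their periodograms gives a relative variance of about $1/(2NW)$.

The Slepian tapers treat every out-of-band frequency alike. If the out-of-band spectrum were known, we would suppress each frequency only as much as its power requires. We could then reject much stronger interference, and where the spectrum is very small we could obtain more than $2NW$ useful tapers. But the out-of-band spectrum has to be estimated from the same record, and that estimate is subject to leakage too. How much must be lost because the leaking spectrum is unknown? The closest earlier work is the following.
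\begin{itemize}
\item Karnik, Romberg, and Davenport \cite{KRD} prove nonasymptotic bounds for Thomson's estimate. Each contains the global maximum of $S$, multiplied by a measure of the leakage of the tapers. They show that giving up $O(\log(NW)\log\frac1\delta)$ tapers brings this leakage below $\delta$. To be protected one must choose $\delta$ according to the dynamic range, and for a large enough dynamic range no tapers remain.
\item Abreu and Romero \cite{AR} bound the mean squared error of Thomson's estimate, and Romero and Speckbacher \cite{RS} prove that it has the minimax rate over a $C^2$ ball. The latter authors ask for benchmarks that better reflect situations such as a high dynamic range.
\item Guarantees for Toeplitz covariance estimation such as \cite{CRZ,ELMM} measure the error on the scale of the largest eigenvalue. They do not determine the directions of small variance, which are the ones that good tapers use.
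\item Prewhitening \cite{BT}, Capon's method \cite{Capon}, Thomson's adaptive weights \cite{Thomson}, and the iterative adaptive approach \cite{IAA} all adapt to the leakage in the data. We know of no published proof that any of them attains the oracle's accuracy from one record, uniformly in the dynamic range.
\end{itemize}

We work with complex Gaussian processes and compare with an oracle for the spectrum broadened by $1/L$, where $L$ is a fixed power of $N$, for instance $N^4$. This is far finer than the Rayleigh resolution $1/N$. We call a spectrum \emph{resolved} if the broadening increases its covariance matrix by at most a factor $L$. This condition places no limit on the dynamic range. We prove three things.
\begin{itemize}
\item For every spectral measure, a polynomial time algorithm recovers the broadened covariance matrix from one record, with high probability, to within a factor $\exp(O(\log^7N))$ in the Loewner order. There is no dependence on the condition number, and no samples are set aside.
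\item This matrix yields a multitaper estimate whose error bound involves the out-of-band spectrum only through the oracle's effective number of tapers $K$. We need $K\gtrsim\log^8N$ and a density whose variation around the band is at most a factor $L$. If the spectrum is also resolved and flat on the band, and $K\gg\log^{16}N$, the estimate is asymptotically as accurate as the best estimator that knows the out-of-band spectrum.
\item For every resolved spectrum, the oracle's log-likelihood ratio between the true in-band spectrum and an alternative at relative distance $\gamma\le\frac12$ can be computed without the out-of-band spectrum, with error $O(\gamma\log^8N)$ in probability.
\end{itemize}
The powers of $\log N$ and the degree of the running time are large. These results describe what is possible for long records, and we do not propose the algorithm for practical use in its present form.

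Section~\ref{sec:setting} defines the effective number of tapers. Section~\ref{sec:algorithm} gives the algorithm for the covariance matrix, and its guarantee is proved in Appendix~\ref{app:algorithm}. Section~\ref{sec:statistics} states the statistical results, which are proved in Appendix~\ref{app:statistics}. Section~\ref{sec:examples} works through three examples, and Section~\ref{sec:conclusions} concludes.

\section{The Effective Number of Tapers}
\label{sec:setting}

\subsection{Setting}

We identify a frequency $f$ with the point $z=e^{j2\pi f}$ of the unit circle $\T$, and write $\ve_z=(1,z,\ldots,z^{N-1})^T$. For a finite measure $\nu$ on $\T$, let
$$\mT(\nu)=\int\ve_z\ve_z^*\,d\nu(z).$$
We observe $\vx\sim\CN(\bs0,\mR)$, where $\mR=\mT(\mu)$ and the spectral measure $\mu$ is finite and nonzero. It may have atoms, and it may vanish on intervals. Where it has a density with respect to $df$, we call the density $S$.

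Throughout the paper, $L$ is an integer and $I=[f-W,f+W]$ is a band, with
\begin{equation}\label{eq:standing}
L\ge N^3,\qquad \ell:=\log L\le N^{1/8},\qquad 1/L\le W\le 1/4,
\end{equation}
and $N$ exceeds an absolute constant. The letter $C$ denotes absolute constants that may change from line to line. Numbered constants are absolute and fixed. We write
$$\mB=\mT(1_I\,df),\qquad \mA=\mT(1_I\mu),\qquad \mG=\mT(1_{I^c}\mu).$$
Thus $\mB$ is the prolate matrix modulated to frequency $f$, and $\mR=\mA+\mG$.

\subsection{The oracle's tapers}

Suppose $\mR\succ0$. An oracle can solve the generalized eigenvalue problem $\mA\vw_k=\lambda_k\mR\vw_k$. The outputs $\vw_k^*\vx$ are independent, and $\lambda_k\in[0,1]$ is the fraction of the power of the $k$th output that comes from $I$. For white noise the $\vw_k$ are the modulated Slepian tapers and $\sum_k\lambda_k=2NW$. Tapers defined by a matrix pencil go back to Bronez \cite{Bronez}.

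We take $\sum_k\lambda_k$ as the \emph{effective number of tapers}. For any measure $\tau$ with $\mT(\tau)\succ0$ and any Borel set $J$, define
$$\cK_\tau(J)=\tr\left[\mT(\tau)^{-1}\mT(1_J\tau)\right]=\int_J\frac{d\tau}{c_\tau},\qquad\text{where}\qquad c_\tau(z)=\frac1{\ve_z^*\mT(\tau)^{-1}\ve_z}.$$
Then $\cK_\mu(I)=\sum_k\lambda_k$ and $\cK_\tau(\T)=N$. The function $c_\tau$ is the Capon spectrum, also called the Christoffel function. Let $\cP$ be the space of polynomials of degree less than $N$, and let $\|p\|_\tau^2=\int|p|^2d\tau$. Then
\begin{equation}\label{eq:christoffel}
c_\tau(z)=\min\left\{\|p\|_\tau^2:\ p\in\cP,\ p(z)=1\right\},
\end{equation}
and $\mT(\tau)\preceq\mT(\tau')$ holds exactly when $\|p\|_\tau\le\|p\|_{\tau'}$ for all $p\in\cP$.

\subsection{Broadened and resolved spectra}
\label{sec:resolved}

Let $U$ be the uniform distribution on the frequencies $[-1/L,1/L]$. The \emph{broadened spectrum} is $\mu_L=\mu*U$. Its covariance matrix is the entrywise product
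$$\mR_L:=\mT(\mu_L)=\mR\circ\mT(U)\succ0.$$
This operation is known in array processing as a covariance matrix taper \cite{Guerci}. We always have $\mR\preceq CN^2\mR_L$ (Lemma~\ref{lem:weights}). We say that $\mu$ is \emph{resolved} if
$$\mR_L\preceq L\mR.$$
The following spectra are resolved, as we check in Appendix~\ref{app:polynomials}:
\begin{itemize}
\item the indicator function of any frequency interval of length at least $N^3/L$;
\item any density whose logarithm is $L$-Lipschitz in $f$;
\item any spectrum for which $\mR$ has condition number at most $L$;
\item any sum of resolved spectra, with arbitrary positive coefficients.
\end{itemize}

\section{Learning the Covariance Matrix}
\label{sec:algorithm}

Let $\cZ$ be the set of $L^6$th roots of unity, and let $\cY$ be the set of points of $\T$ halfway between them. For a finite set or multiset $Z$, put $\omega_Z(z)=\prod_{a\in Z}(z-a)$. A \emph{weight} is a function $u:\T\to(0,\infty)$ with $|\log u(z)-\log u(w)|\le L^3|z-w|$. A set $Z\subset\cZ$ of $N$ points is \emph{balanced} for $u$ if no exchange of one of its points for another point of $\cZ$ more than doubles the product
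\begin{equation}\label{eq:fekete}
\prod_{a\in Z}u(a)\prod_{\{a,a'\}\subset Z}|a-a'|.
\end{equation}
These are approximate weighted Fekete points \cite{ST}, and they can be found by making exchanges until none is left. A \emph{run} is a set of cyclically consecutive points of $Z$.

The algorithm first draws $\bs\epsilon\sim\CN(\bs0,\mT(U))$ independently of $\vx$, so that $\bs\epsilon\circ\vx$ has covariance $\mR_L$. For $p(z)=\sum_np_nz^n\in\cP$, and for $Z\subset\cZ$ with $N/2\le|Z|\le N$, define
$$\Lambda(p)=\sum_{n=0}^{N-1}p_n\,\bs\epsilon[n]\,\vx[n],\qquad \wh n(Z)=e^{C_1\ell^4}\max_{a\in Z}\left|\Lambda(\omega_{Z\setminus\{a\}})\right|.$$
Here $C_1\ge1$ is the constant of Lemma~\ref{lem:norms}. Put $q=\lceil10C_1\ell^4\rceil$. The algorithm maintains an upper bound $u$ on $\sqrt{c_{\mu_L}}$ and lowers it for as long as it can.
\begin{enumerate}
\item Pick any $N$ points $Z_0\subset\cZ$ and any $y\in\cY$. Set $u(z)=\wh n(Z_0)\,e^{L^3|z-y|}/|\omega_{Z_0}(y)|$.
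\item Find a set $Z$ that is balanced for $u$.
\item Look for a run $V\subset Z$ of $q$ points and a point $y\in\cY$ such that
$$\beta:=\frac{\wh n(Z\setminus V)}{|\omega_{Z\setminus V}(y)|}<\frac{u(y)}2.$$
If there is such a pair, and fewer than $L^{10}$ updates have been made, replace $u(z)$ by $\min\{u(z),\beta e^{L^3|z-y|}\}$ and return to step 2.
\item Output the Toeplitz matrix $\wh\mR=4N\sum_{z\in\cZ}u(z)^2\ve_z\ve_z^*$.
\end{enumerate}

\begin{theorem}\label{thm:covariance}
Assume \eqref{eq:standing}. The algorithm uses $L^{O(1)}$ arithmetic operations and evaluations of elementary functions. There is an absolute constant $C_0$ such that, with $\Gamma=e^{C_0\ell^7}$, the event
$$\cE=\left\{\mR_L\preceq\wh\mR\preceq\Gamma\mR_L\right\}$$
has probability at least $1-e^{-\ell^2}$, for every finite nonzero spectral measure $\mu$.
\end{theorem}

If $\mu$ is resolved, then on $\cE$ we have $L^{-1}\mR\preceq\wh\mR\preceq L\Gamma\mR$. The condition number of $\mR$ may be exponential in $N$ or larger, and yet one vector determines the output variance of every filter of length $N$ to within a quasi-polynomial factor.

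The main difficulty is overfitting. A filter of length $N$ produces one output from the record, and a filter chosen from the data can make this output zero. Lemma~\ref{lem:norms} shows that the outputs obtained by deleting each zero of $\omega_Z$ in turn cannot all be misleadingly small. This holds simultaneously for all of the more than $2^N$ sets $Z$, because the question can be localized to $e^{\ell^2}$ test polynomials. Lemma~\ref{lem:runs} then shows that checking the $N$ runs in step 3 is enough to control every direction in $\C^N$.

\section{Statistical Properties of the Learned Tapers}
\label{sec:statistics}

The matrix $\wh\mR$ is computed once and serves for all bands. For the band $I$, define
$$\wh\mG=L^5\sum_{z\in\cZ\setminus I}\frac{\ve_z\ve_z^*}{\ve_z^*\wh\mR^{-1}\ve_z},\qquad \wh\mH=\Gamma\,\tr\big[\wh\mR^{-1}\mB\big]\,\wh\mG.$$
The first matrix deliberately overestimates the out-of-band covariance, and the second rescales it by a crude estimate of the in-band level. Rebuilding an interference covariance from the Capon spectrum outside a sector is an idea from adaptive beamforming \cite{GL}.

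The learned tapers are the solutions of $\mB\wh\vw_k=\wh\lambda_k(\mB+\wh\mH)\wh\vw_k$, chosen orthonormal with respect to $\mB$. Our estimate is
$$\wh S(f)=\frac{\sum_k\wh\lambda_k\,|\wh\vw_k^*\vx|^2}{\sum_k\wh\lambda_k}=\frac{\vx^*(\mB+\wh\mH)^{-1}\vx}{\tr\big[\mB(\mB+\wh\mH)^{-1}\big]}.$$
If $\wh\mH$ were a multiple of $\mI-\mB$, this would be a weighted version of Thomson's estimate. Following \cite{KRD}, we write $m_f=\inf_IS$ and $M_f=\sup_IS$.

\begin{theorem}\label{thm:estimate}
Assume \eqref{eq:standing}. Suppose that on $[f-W-1/L,f+W+1/L]$ the measure $\mu$ has a density $S\le Lm_f$, where $m_f>0$. Elsewhere $\mu$ is arbitrary. Let $K=\cK_{\mu_L}(I)$, and suppose $K\ge C_2\ell^8$. Then $\sum_k\wh\lambda_k\ge K-C\ell^8$ on $\cE$, and
$$\left(\E\left[1_\cE\,|\wh S(f)-S(f)|^2\right]\right)^{1/2}\le(M_f-m_f)+M_f\left(\frac1{\sqrt K}+\frac{C\ell^8}K\right).$$
If $\mu$ is resolved, the same statement holds with $K=\cK_\mu(I)$.
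\end{theorem}

The terms $M_f-m_f$ and $M_f/\sqrt K$ correspond to the local bias and the standard deviation in \cite[Theorems 2 and 3]{KRD}. There is no term proportional to the global maximum of $S$. The large factor $\Gamma$ does little harm because overestimating the out-of-band covariance by a factor $\Gamma$ costs only $O(\ell\log\Gamma)$ tapers. This is Lemma~\ref{lem:stability}, an analogue for general spectra of the bound on the transition region of the Slepian eigenvalues in \cite{KRD2}.

A standard information inequality shows that $K$ is the right benchmark.

\begin{theorem}\label{thm:lower}
Let $\mu$ satisfy $\mT(\mu)\succ0$ and $K=\cK_\mu(I)\ge1$. Let $\vx$ have spectrum $\mu^\theta=\theta1_I\mu+1_{I^c}\mu$, where $\mu$ is known and $\theta$ is not. Every estimator $\wh\theta$, randomized or not, satisfies
$$\sup_{1\le\theta\le1+K^{-1/3}}\E_\theta\min\left\{1,(\wh\theta/\theta-1)^2\right\}\ge\frac{1-CK^{-1/3}}K.$$
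\end{theorem}

To compare the two theorems, let $\mu$ be resolved and satisfy the hypotheses of Theorem~\ref{thm:estimate} with $m_f=M_f$, and let $K/\ell^{16}\to\infty$. The proof of the last assertion of Theorem~\ref{thm:estimate} needs only $\mR_L\preceq2L\mR$, so it covers every $\mu^\theta$ in Theorem~\ref{thm:lower}. Uniformly over this family,
$$\E\min\left\{1,\big(\wh S(f)/S(f)-1\big)^2\right\}\le\frac{1+o(1)}K.$$
An estimator that is told the entire spectrum except for its level in $I$ therefore does no better, to first order, than $\wh S(f)$.

Our last result needs no assumption on the shape of the spectrum in the band. For an in-band covariance $\mA'$ and an out-of-band covariance $\mH$, the log-likelihood is, up to a constant,
$$\cL_{\mH}(\mA')=-\log\det(\mA'+\mH)-\vx^*(\mA'+\mH)^{-1}\vx.$$
The oracle uses the function $\cL_{\mG}$. The function $\cL_{\wh\mG}$ can be computed from the data.

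\begin{theorem}\label{thm:likelihood}
Assume \eqref{eq:standing}, and let $\mu$ be resolved. Let $\mA'$ be a fixed Hermitian matrix with $(1-\gamma)\mA\preceq\mA'\preceq(1+\gamma)\mA$, where $0\le\gamma\le\frac12$. Then
$$\left(\E\left[1_\cE\left|\big(\cL_{\wh\mG}(\mA')-\cL_{\wh\mG}(\mA)\big)-\big(\cL_{\mG}(\mA')-\cL_{\mG}(\mA)\big)\right|^2\right]\right)^{1/2}\le C\gamma\ell^8.$$
\end{theorem}

The alternatives that govern efficient tests and estimates of a smooth in-band parameter have $\gamma$ of order $K^{-1/2}$. For these, the error tends to zero when $K/\ell^{16}\to\infty$.

\section{Examples}
\label{sec:examples}

In each example the band is $I=[-W,W]$.

\subsection{Uniform interference}
Let $S=1$ on $I$ and $S=D$ elsewhere. In terms of the Slepian eigenvalues $\lambda_k(\mB)$,
$$\cK_\mu(I)=\sum_k\frac{\lambda_k(\mB)}{\lambda_k(\mB)+D(1-\lambda_k(\mB))}\le1+\#\{k:\ 1-\lambda_k(\mB)\le N/D\}.$$
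By Theorem~\ref{thm:lower}, no estimator can get substantially more from this record than one degree of freedom for each taper with leakage at most $N/D$. So in the worst case, the loss of tapers accepted in \cite{KRD} cannot be avoided even by nonlinear methods.

\subsection{Distant interference}
Let $\mu$ be white noise of unit density plus any measure of mass $D\ge1$ outside $[-\frac14,\frac14]$. This measure may consist of pure lines. Let $W\le\frac18$ and $n=\lceil C\log(ND)\rceil<N$. For $w\in I$, use in \eqref{eq:christoffel} the polynomial
$$p(z)=\left(\frac{1+z\overline w}2\right)^n\frac1{N-n}\sum_{i=0}^{N-n-1}(z\overline w)^i.$$
It gives $c_{\mu_L}(w)\le(N-n)^{-1}+D\cos^{2n}(\pi/9)\le(N-n)^{-1}+N^{-2}$. Hence
$$\cK_{\mu_L}(I)\ge2W\big(N-C\log(ND)\big).$$
If $\log D=o(N)$ and $NW/\ell^{16}\to\infty$, then $\wh S(0)$ attains the white noise error $(1+o(1))/(2NW)$ on $\cE$. It is told neither where the interference is nor how strong it is. By comparison, the leakage of the best Slepian taper is only exponentially small in $NW$ \cite{Slepian}, so the bounds of \cite{KRD} give no information once $\log D\gg NW$.

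\subsection{A spectrum with a gap}
Let $S$ be the indicator function of $[-F,F]$, with $W\le F<\frac12$ fixed, and let $L=N^4$. This spectrum is resolved. The measure $\cK_\mu/N$ converges weakly to the equilibrium measure of the supporting arc \cite{Simon}, so
$$\frac{\cK_\mu(I)}N\to\frac2\pi\arcsin\left(\frac{\sin\pi W}{\sin\pi F}\right)>2W.$$
Any average of $2NW$ fixed tapered periodograms has variance at least $1/(2NW)$ times its squared mean. The learned tapers do better by a constant factor, without being told that there is a gap. When $F=W$ we have $\cK_\mu(I)=N$ exactly.

\section{Conclusions}
\label{sec:conclusions}

One record of a stationary complex Gaussian process determines its broadened covariance matrix to within a quasi-polynomial factor, at any condition number. This coarse knowledge is enough for spectral estimation, because the effective number of tapers depends only logarithmically on errors in the out-of-band covariance. For resolved spectra that are flat around the band, and for $K\gg\ell^{16}$, not knowing the out-of-band spectrum costs nothing to first order.

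We have not tried to optimize the powers of $\ell$, and our bounds say nothing when the number of tapers is bounded. It remains open whether $\Gamma$ can be made polynomial in $L$, and whether the tapers can be learned in nearly linear time.

\appendix

\section{Proof of Results in Section~\ref{sec:algorithm}}
\label{app:algorithm}

Distances in the appendices are Euclidean distances in $\C$. Distinct points of $\cY\cup\cZ$ are at least $L^{-6}$ apart. For a weight $u$ and a polynomial $p$, we write
$$[p]_u=\max_{z\in\T}|p(z)|u(z),\qquad\text{and we put}\qquad\sigma=\sqrt{c_{\mu_L}}.$$
We often use that $CN^2/L\le C/N$ is small.

\subsection{Polynomial inequalities}
\label{app:polynomials}

Pommerenke \cite{Pommerenke} proved that $\max_J|p'|\le\frac{en^2}{2\operatorname{cap}(J)}\max_J|p|$ for every polynomial of degree $n$ and every connected compact set $J$ of positive logarithmic capacity. An arc of $\T$ of length $s$ has capacity $\sin(s/4)$. This gives the first inequality below. The second follows because $|p|$ then exceeds half its maximum on a subarc of length $s/(CN^2)$.

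\begin{lemma}\label{lem:markov}
If $J\subset\T$ is an arc of length $s$ and $\deg p\le2N$, then
$$\max_J|p'|\le\frac{CN^2}s\max_J|p|\qquad\text{and}\qquad\max_J|p|^2\le\frac{CN^2}s\int_J|p(z)|^2\,|dz|.$$
\end{lemma}

We can now check the examples in Section~\ref{sec:resolved}. Let $\mu=1_J\,df$, where $J$ has length at least $N^3/L$, and extend $J$ by $1/L$ at each end to get $J^+$. Lemma~\ref{lem:markov} on $J^+$ gives $\max_{J^+}|p|\le2\max_J|p|$ for $p\in\cP$, and Lemma~\ref{lem:markov} on $J$ then gives $\|p\|^2_{\mu_L}\le CN^2\|p\|_\mu^2$. If $\log S$ is $L$-Lipschitz, then $\mu_L\le e\mu$. Since $\mR_L$ is an average of unitary conjugates of $\mR$, we have $\mR_L\preceq\|\mR\|\mI$, which proves the third example. The fourth follows by linearity.

\begin{lemma}\label{lem:weights}
\begin{enumerate}
\item[(a)] For $p\in\cP$, we have $\|p\|_\mu\le CN\|p\|_{\mu_L}$ and $\|p'\|_{\mu_L}\le CN^3L\|p\|_{\mu_L}$.
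\item[(b)] The function $\sigma$ is a weight, and $[p]_\sigma\le\|p\|_{\mu_L}\le\sqrt N[p]_\sigma$ for $p\in\cP$.
\item[(c)] Let $u$ be a weight and $\deg p\le N$. Then
$$[p]_u\le2\max_\cY|p|u,\qquad[p]_u\le2\max_\cZ|p|u,\qquad\sup_{I^c}|p|u\le2\max_{\cZ\setminus I}|p|u.$$
If $z\in\T$ and $|p(z)|u(z)\ge[p]_u/4>0$, then $p$ has no zero on $\T$ within $L^{-4}$ of $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem:markov} to the frequencies $[f'-1/L,f'+1/L]$ and integrate with respect to $d\mu(f')$.

By (a), differentiation has norm at most $L^3$ on $\cP$. Taylor's formula gives $\|p(\cdot+h)\|_{\mu_L}\le e^{L^3|h|}\|p\|_{\mu_L}$ for $h\in\C$. By \eqref{eq:christoffel}, $\sigma$ is a weight and $[p]_\sigma\le\|p\|_{\mu_L}$. Also $\|p\|^2_{\mu_L}\le[p]_\sigma^2\int\sigma^{-2}d\mu_L=N[p]^2_\sigma$. This proves (b).

For (c), suppose that $|p(z)|u(z)$ is at least a quarter of the maximum of $|p|u$ on an arc of length $L^{-3}$ containing $z$. On this arc $|p|\le4e|p(z)|$, so $|p'|\le CN^2L^3|p(z)|$. At the points of the arc within $L^{-4}$ of $z$, the value of $|p|u$ is therefore at least $|p(z)|u(z)/2$. This gives the last assertion. The others follow by taking $z$ to be a maximizer on $\T$ or on the closure of $I^c$.
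\end{proof}

\begin{lemma}\label{lem:balanced}
Let $Z$ be balanced for a weight $u$, and put $\Omega=\omega_Z/[\omega_Z]_u$. The points of $Z$ are at least $L^{-4}$ apart. For $p\in\cP$ and $z\in\C\setminus Z$,
\begin{equation}\label{eq:lagrange}
\left|\frac{p(z)}{\Omega(z)}\right|\le\frac{8N[p]_u}{\dist(z,Z)},\qquad\text{and}\qquad\frac12[p]_u\le\max_\cY\left|\frac p\Omega\right|\le L^7[p]_u.
\end{equation}
\end{lemma}

\begin{proof}
Exchanging $a\in Z$ for $z\in\cZ$ multiplies \eqref{eq:fekete} by $u(z)|\omega_{Z\setminus\{a\}}(z)|/(u(a)|\omega_Z'(a)|)$. By Lemma~\ref{lem:weights}(c), $[\omega_{Z\setminus\{a\}}]_u\le4u(a)|\omega_Z'(a)|$, and the points of $Z$ are separated as claimed. It also follows that $u(a)|\Omega'(a)|\ge1/8$. The first inequality in \eqref{eq:lagrange} now comes from
$$\frac{p(z)}{\Omega(z)}=\sum_{a\in Z}\frac{p(a)}{\Omega'(a)(z-a)},$$
and it implies the last one. The remaining inequality follows from $|\Omega|u\le1$ and Lemma~\ref{lem:weights}(c).
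\end{proof}

\subsection{A localization lemma}

The next lemma is used twice. It says that after dividing by a few factors $z-a$ and multiplying by a polynomial of lower degree, any positive function can be concentrated in a disc that contains none of the remaining points $a$.

\begin{lemma}\label{lem:localize}
Let $m\ge1$ be an integer, let $Z$ be a multiset of at least $5m$ points of $\cZ$, and let $F:\cY\to(0,\infty)$. There are a point $y_0\in\cY$, a power of two $\rho\in[L^{-6}/2,2]$, and a submultiset $X\subset Z$ with $5m\le|X|\le Cm\ell$ such that the following hold.
\begin{enumerate}
\item[(a)] The points of $X$ are within $2\rho$ of $y_0$. The points of $Z\setminus X$ are at distance at least $\rho$ from $y_0$.
\item[(b)] The function $F_X=F/|\omega_X|$ attains its maximum over $\cY$ at $y_0$.
\item[(c)] Put $b(z)=\big(z+(z-y_0)^2/(16\rho^2y_0)\big)^m$ and $t(z)=|z-y_0|/(4\rho)$. Then $|b|=|1-t^2|^m$ on $\T$, and for $y\in\cY$ with $|y-y_0|\ge\rho/8$,
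$$F_X(y)|b(y)|\le F_X(y_0)\,e^{-m/1024}\max\{1,t(y)\}^{-m}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_i=4\cdot2^{-\lfloor(i-1)/(5m)\rfloor}$ for $i\ge1$. Choose $y_0\in\cY$ and $X\subset Z$ jointly to maximize
$$\frac{F(y_0)\,r_1\cdots r_{|X|}}{|\omega_X(y_0)|}.$$
Then (b) holds. Put $n=|X|$ and $\rho=r_{n+1}$. Adding a point to $X$ cannot increase the objective, so $|y_0-a|\ge\rho$ for $a\in Z\setminus X$. Since $r_i=4$ for $i\le5m$, this forces $n\ge5m$ and $\rho\le2$. Removing a point cannot increase it either, so $|y_0-a|\le r_n\le2\rho$ for $a\in X$. In particular $r_n\ge L^{-6}$, which gives $n\le Cm\ell$ and $\rho\ge L^{-6}/2$.

Now remove $5m$ points $X'$ from $X$, and move $y_0$ to $y$. Since $r_{n-5m+1}=2\rho$, maximality gives $F_X(y)|\omega_{X'}(y)|\le F_X(y_0)(2\rho)^{5m}$. If $t=t(y)\ge1$, every point of $X'$ is at distance at least $2\rho t$ from $y$. Hence $F_X(y)\le F_X(y_0)t^{-5m}$.

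The formula for $|b|$ follows from $|z-y_0|^2=-(z-y_0)^2/(zy_0)$ on $\T$. For $1/32\le t\le1$ we have $|b|\le e^{-m/1024}$, and we use (b). For $t\ge1$ we use $(t^2-1)^mt^{-5m}\le4^{-m}t^{-m}$.
\end{proof}

\subsection{Estimating all the norms from one record}

\begin{lemma}\label{lem:norms}
There is an absolute constant $C_1\ge1$ such that, with probability at least $1-e^{-\ell^2}$, every set $Z\subset\cZ$ with $N/2\le|Z|\le N$ satisfies
$$[\omega_Z]_\sigma\le\wh n(Z)\le e^{2C_1\ell^4}[\omega_Z]_\sigma.$$
\end{lemma}

\begin{proof}
\emph{Two probability bounds.} Write $\vx=\mR^{1/2}\vxi$ and $\bs\epsilon=\mT(U)^{1/2}\vxi'$ with $\vxi,\vxi'$ independent standard complex Gaussian vectors. Then $\Lambda(p)=\vxi^T\mM_p\vxi'$ for a matrix with $\|\mM_p\|_F^2=\E|\Lambda(p)|^2=\|p\|^2_{\mu_L}$. Except with probability $2^{N+1}e^{-L/2}$, both $\|\vxi\|^2$ and $\|\vxi'\|^2$ are at most $L$. In that case
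\begin{equation}\label{eq:upper}
|\Lambda(p)|\le L\|p\|_{\mu_L}\le L^2[p]_\sigma\qquad\text{for all }p\in\cP.
\end{equation}
Next fix $p\ne0$. Given $\vxi'$, the variable $\Lambda(p)$ is complex Gaussian with variance $\|\mM_p\vxi'\|^2\ge\|p\|^2_{\mu_L}|\xi_0|^2/N$. Here $\xi_0\sim\CN(0,1)$ is the component of $\vxi'$ along a top right singular vector of $\mM_p$. Therefore
\begin{equation}\label{eq:smallball}
\P\left\{|\Lambda(p)|\le s\|p\|_{\mu_L}\right\}\le\E\min\{1,Ns^2/|\xi_0|^2\}\le\sqrt N\,s\,\E|\xi_0|^{-1}=\sqrt{\pi N}\,s.
\end{equation}

\emph{Reduction to few test polynomials.} Put $d=\lceil3\ell^2\rceil$ and $m=4096d$. For each $Z$, apply Lemma~\ref{lem:localize} to $F=|\omega_Z|\sigma$, and fix the resulting $y_0,\rho,X,b$. None of these is random. Let
$$g_Z(z)=\frac{\omega_{Z\setminus X}(z)}{\sigma(y_0)\,\omega_{Z\setminus X}(y_0)},$$
so that $|g_Z|\sigma=F_X/F_X(y_0)$ on $\cY$. For $|z-y_0|<\rho$ we have the local expansion familiar from the fast multipole method \cite{GR},
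$$\log\big(\sigma(y_0)g_Z(z)\big)=-\sum_{i\ge1}\frac{s_i}i\left(\frac{z-y_0}\rho\right)^i,\qquad s_i=\sum_{a\in Z\setminus X}\left(\frac\rho{a-y_0}\right)^i,\qquad|s_i|\le N.$$
Define the \emph{type} of $Z$ to consist of $y_0$, $\rho$, and the nearest Gaussian integers to $s_i$ for $i\le\lceil\log_2N\rceil$. Since $\log N\le\ell/3$, the number of types is at most
$$L^6\cdot C\ell\cdot(2N+1)^{2\lceil\log_2N\rceil}\le e^{\ell^2}.$$
Choose one representative $Z^\circ$ of each type that occurs. The polynomial $b$ depends only on the type. The product $g_{Z^\circ}b$ lies in $\cP$, and $\|g_{Z^\circ}b\|_{\mu_L}\ge[g_{Z^\circ}b]_\sigma\ge1$. By \eqref{eq:smallball} and a union bound, with probability at least $1-e^{-\ell^2}$ we have both \eqref{eq:upper} and
\begin{equation}\label{eq:tests}
|\Lambda(g_{Z^\circ}b)|\ge e^{-3\ell^2}\qquad\text{for every representative }Z^\circ.
\end{equation}
The rest of the proof is deterministic.

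\emph{Passing from a representative to $Z$.} Let $Z^\circ$ represent the type of $Z$, and put $h=g_{Z^\circ}/g_Z$. On the disc $|z-y_0|\le\rho/2$, this function is analytic and
$$|\log h|\le\sqrt2\sum_{i\ge1}\frac{2^{-i}}i+2N\,2^{-\lceil\log_2N\rceil}\le3.$$
Let $h_d$ be its Taylor polynomial of degree $d$ at $y_0$. Cauchy's estimates give $|h-h_d|\le C4^{-d}$ for $|z-y_0|\le\rho/8$, and $|h_d|\le C8^d\max\{1,t\}^d$ everywhere. We use the first bound at the points of $\cY$ within $\rho/8$ of $y_0$, where $|g_Zb|\sigma\le1$. At the other points of $\cY$ we use the second bound, together with Lemma~\ref{lem:localize}(c) for both $Z$ and $Z^\circ$. By Lemma~\ref{lem:weights}(c),
$$[g_{Z^\circ}b-g_Zbh_d]_\sigma\le C\left(4^{-d}+8^de^{-m/1024}\right)\le Ce^{-4\ell^2}.$$
Since $\deg(bh_d)\le2m+d<|X|$, the polynomial $g_Zbh_d$ lies in $\cP$. So \eqref{eq:upper} and \eqref{eq:tests} give $|\Lambda(g_Zbh_d)|\ge\frac12e^{-3\ell^2}$.

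\emph{Conclusion.} Lagrange interpolation of $bh_d$ at the points of $X$ gives
$$\omega_{Z\setminus X}\,bh_d=\sum_{a\in X}\frac{b(a)h_d(a)}{\omega_X'(a)}\,\omega_{Z\setminus\{a\}}.$$
Here $|X|\le C\ell^3$, $|b(a)h_d(a)|\le C8^d$, and $|\omega_X'(a)|\ge L^{-6|X|}$. Hence
$$\tfrac12e^{-3\ell^2}F_X(y_0)\le\left|\Lambda(\omega_{Z\setminus X}bh_d)\right|\le e^{C\ell^4}\max_{a\in Z}|\Lambda(\omega_{Z\setminus\{a\}})|.$$
By Lemma~\ref{lem:localize}(b), $F_X(y_0)\ge2^{-|X|}\max_\cY F\ge2^{-|X|-1}[\omega_Z]_\sigma$. This proves the lower bound on $\wh n(Z)$ for a suitable $C_1$. For the upper bound, evaluating on $\cY$ gives $[\omega_{Z\setminus\{a\}}]_\sigma\le2L^6[\omega_Z]_\sigma$, and we apply \eqref{eq:upper}.
\end{proof}

\subsection{Short runs control every polynomial}

\begin{lemma}\label{lem:runs}
Let $u\ge\sigma$ be a weight and let $Z$ be balanced for $u$. Suppose that $[\omega_{Z\setminus V}]_u\le2^{q/2}[\omega_{Z\setminus V}]_\sigma$ for every run $V$ of $q$ points of $Z$. Then $[p]_u\le e^{C\ell^7}[p]_\sigma$ for all $p\in\cP$.
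\end{lemma}

\begin{proof}
Let $Z_*$ be balanced for $\sigma$. Put
$$\Omega=\frac{\omega_Z}{[\omega_Z]_u},\qquad\Omega_*=\frac{\omega_{Z_*}}{[\omega_{Z_*}]_\sigma},\qquad\Psi=\frac{\Omega_*}\Omega,\qquad\Theta=\max_\cY|\Psi|.$$
By \eqref{eq:lagrange} for both weights, $[p]_u\le2L^7\Theta[p]_\sigma$ for $p\in\cP$. So it is enough to bound $\Theta$. We record three more consequences of \eqref{eq:lagrange}:
\begin{align}
|\Psi(y)|&\ge L^{-C}&&\text{for }y\in\cY,\label{eq:psi1}\\
|\Psi(z)|&\le L^C\Theta/\dist(z,Z)&&\text{for }|z|\le3,\ z\notin Z,\label{eq:psi2}\\
\max_\cY|\omega_V|^{-1}&\le L^C2^{q/2}\max_\cY|\Psi\omega_V|^{-1}&&\text{for every run $V$ of $q$ points.}\label{eq:psi3}
\end{align}
For \eqref{eq:psi1}, take $p=\Omega/(z-a)$ with $a\in Z$, which has $[p]_\sigma\le[p]_u\le2L^6$. For \eqref{eq:psi2}, take $p=\Omega_*/(z-a)$ with $a\in Z_*$, which has $[p]_u\le2L^6\Theta$. For \eqref{eq:psi3}, take $p=\Omega/\omega_V$ and use the hypothesis.

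Apply Lemma~\ref{lem:localize} to the multiset sum of $Z$ and $Z_*$, with $F=|\Psi|$ and $m=\lceil C_3q\ell\rceil$, where $C_3$ is chosen below. This is allowed because $m\le C\ell^5$ and $\ell^8\le N$. Split the resulting multiset $X$ into $X_1\subset Z$ and $X_2\subset Z_*$. One of these sets has at least two points, so Lemma~\ref{lem:balanced} and Lemma~\ref{lem:localize}(a) give $\rho\ge L^{-4}/4$.

\emph{Step 1: at least $q$ points of $Z$ lie within $\rho/6$ of $y_0$.} Let $V_0$ be the set of such points, and suppose that $|V_0|<q$. Consider the rational function
$$r=\frac{b\,\omega_{V_0}^2\Psi}{\omega_X}=\text{const}\cdot\frac{b\,\omega_{V_0}^2\,\omega_{Z_*\setminus X_2}}{\omega_Z\,\omega_{X_1}}.$$
It vanishes at infinity, since $2m+2q<5m\le|X|$. Its poles lie in $Z\setminus V_0$ and have order at most two. Fix $a\in Z\setminus V_0$, and use the last expression to write $r=P/((z-a)^iQ)$ with $i\in\{1,2\}$. Here $P$ and $Q$ have degree at most $2N$, and the zeros of $Q$ are at distance at least $L^{-4}$ from $a$.

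Let $J$ be the arc of length $L^{-5}$ centered at $a$. On $J$ we have $|Q'/Q|\le4NL^4$, and so $|Q|\le2|Q(a)|$. The arc is at distance at least $\rho/8$ from $y_0$. By Lemma~\ref{lem:localize}(c),
$$|r|\le\varepsilon:=4^qe^{-m/1024}F_X(y_0)\qquad\text{on }J\cap\cY.$$
Thus $|P|\le2\varepsilon|Q(a)|$ on $J\cap\cY$. The spacing of $\cY$ is much smaller than $L^{-5}/N^2$. So Lemma~\ref{lem:markov} gives $|P|\le4\varepsilon|Q(a)|$ on all of $J$, and $|P'(a)|\le L^6\varepsilon|Q(a)|$. The coefficients of the principal part of $r$ at $a$ are therefore at most $L^C\varepsilon$.

Since $r$ is the sum of its principal parts, $|r(y_0)|\le L^C\varepsilon$. On the other hand $|r(y_0)|\ge L^{-12q}F_X(y_0)$. For a large enough absolute constant $C_3$, this is a contradiction.

\emph{Step 2: $|\Psi(y)|\ge\Theta L^{-C|X|}$ for all $y\in\cY$ within $\rho/2$ of $y_0$.} The function $\Psi_0=\Psi\omega_{X_1}/\omega_{X_2}$ has no zeros or poles in the disc $|z-y_0|<\rho$. Some circle centered at $y_0$, with radius between $3\rho/4$ and $7\rho/8$, stays at distance at least $\rho/(CN)\ge L^{-6}$ from $Z\cup Z_*$. By \eqref{eq:psi2} and the maximum principle, $|\Psi_0|\le\Theta L^{C|X|}$ inside this circle.

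Lemma~\ref{lem:localize}(b) gives $F_X(y_0)\ge2^{-|X|}\Theta$, and hence $|\Psi_0(y_0)|\ge\Theta L^{-C|X|}$. So $\log(\Theta L^{C|X|}/|\Psi_0|)$ is a nonnegative harmonic function on $|z-y_0|<3\rho/4$, and its value at the center is at most $C|X|\ell$. By Harnack's inequality it is at most five times as large on $|z-y_0|\le\rho/2$. Finally, $|\Psi|\ge L^{-6|X|}|\Psi_0|$ on $\cY$.

\emph{Step 3: testing a run near $y_0$.} The set $V_0$ is the intersection of $Z$ with an arc. By Step 1 it contains a run $V$ of $q$ points. If $y\in\cY$ and $|y-y_0|>\rho/2$, then
$$|\omega_V(y)|\ge(\rho/3)^q\ge2^q|\omega_V(y_0)|.$$
We bound the right side of \eqref{eq:psi3} by using this and \eqref{eq:psi1} at such points, and Step 2 at the others. After dividing by $\max_\cY|\omega_V|^{-1}$, we obtain
$$1\le L^C2^{q/2}\max\left\{2^{-q},\ L^{C|X|}/\Theta\right\}.$$
Since $q\ge\ell^4$, we have $L^C2^{-q/2}<1$. Therefore $\Theta\le2^{q/2}L^{C|X|}$. As $|X|\le Cm\ell\le C\ell^6$, this gives $\Theta\le e^{C\ell^7}$.
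\end{proof}

\subsection{Proof of Theorem~\ref{thm:covariance}}

All the numbers $\wh n(Z)$ are positive almost surely, so $u$ is always a weight. Only its values on $\cY\cup\cZ$ are needed. As $Z$ varies, the logarithm of \eqref{eq:fekete} varies by at most $2NL^3+CN^2\ell$, so step 2 makes at most $L^4$ exchanges. There are at most $L^{10}$ updates, which proves the bound on the running time.

Now assume the conclusion of Lemma~\ref{lem:norms}. Then $\wh n(Z)/|\omega_Z(y)|\ge\sigma(y)$ for every admissible $Z$ and every $y\in\cY$. Since $\sigma$ is a weight, $u\ge\sigma$ throughout the algorithm. Initially $\log(u/\sigma)\le CL^3$, because $[\omega_{Z_0}]_\sigma\le2^N\max\sigma$ and $|\omega_{Z_0}(y)|\ge L^{-6N}$. Each update at least halves $u$ at one of the $L^6$ points of $\cY$. So there are at most $CL^9$ updates, and the algorithm stops because no pair $(V,y)$ is left.

At that time, every run $V$ of $q$ points satisfies
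$$[\omega_{Z\setminus V}]_u\le2\max_\cY|\omega_{Z\setminus V}|u\le4\,\wh n(Z\setminus V)\le4e^{2C_1\ell^4}[\omega_{Z\setminus V}]_\sigma\le2^{q/2}[\omega_{Z\setminus V}]_\sigma.$$
By Lemmas~\ref{lem:weights} and~\ref{lem:runs}, every $p\in\cP$ satisfies
$$\|p\|_{\mu_L}^2\le N[p]_u^2\le4N\sum_{z\in\cZ}u(z)^2|p(z)|^2\le4NL^6[p]_u^2\le e^{C_0\ell^7}\|p\|^2_{\mu_L}.$$
This says that $\mR_L\preceq\wh\mR\preceq\Gamma\mR_L$. \qed

\section{Proof of Results in Section~\ref{sec:statistics}}
\label{app:statistics}

\subsection{Stability of the effective number of tapers}

\begin{lemma}\label{lem:stability}
For $i=1,2$, let $\tau_i=\alpha+\nu_i$ satisfy $\mT(\tau_i)\succ0$, where $\alpha$ is carried by $I$ and $\nu_i$ by $I^c$. Suppose that $\alpha=1_I\,df$, or that $\tau_1$ is resolved. If $\mT(\nu_2)\preceq\Theta\,\mT(\tau_1)$ with $\Theta\ge1$, then
$$\cK_{\tau_2}(I)\ge\cK_{\tau_1}(I)-C\ell\log(N\Theta).$$
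\end{lemma}

\begin{proof}
Let $\delta=L^{-4}$ and $\phi(z)=\min\{1,\dist(z,\T\setminus I)/\delta\}$. Let $J$ be the union of the two arcs at the ends of $I$ on which $\phi<1$.

\emph{The end arcs satisfy $\cK_{\tau_1}(J)\le8$.} If $\alpha=1_I\,df$, then Lemma~\ref{lem:markov} gives $c_{\tau_1}\ge W/(CN^2)$ on $I$, and so $\cK_{\tau_1}(J)\le C\delta N^2/W\le1$. If $\tau_1$ is resolved, then Lemma~\ref{lem:weights}(a) gives
$$\|p'\|_{\tau_1}\le CN^4L^{3/2}\|p\|_{\tau_1}\le L^3\|p\|_{\tau_1}\qquad\text{for }p\in\cP.$$
Let $z$ lie in one of the end arcs $J_0$, and let $p$ be the minimizer in \eqref{eq:christoffel}. Then $|p^{(i)}(z)|\le\|p^{(i)}\|_{\tau_1}/\sqrt{c_{\tau_1}(z)}\le L^{3i}$. By Taylor's formula $|p|\ge\frac12$ on $J_0$. Hence $c_{\tau_1}(z)\ge\tau_1(J_0)/4$, and $\cK_{\tau_1}(J_0)\le4$.

\emph{A commutator bound.} Let $\tau$ be any measure with $\mT(\tau)\succ0$. Let $\Pi$ be the orthogonal projection of $L^2(\tau)$ onto $\cP$, with kernel $\Pi(z,w)$. For a bounded function $h$, put
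$$\mathcal V_\tau(h)=\iint|h(z)-h(w)|^2|\Pi(z,w)|^2\,d\tau(z)\,d\tau(w)=\|(1-\Pi)h\Pi\|_F^2+\|(1-\Pi)\overline h\Pi\|_F^2,$$
where $\|\cdot\|_F$ is the Hilbert--Schmidt norm. We claim that $\mathcal V_\tau(\phi)\le C\ell$. As in Breuer and Duits \cite{BD}, we compare $\phi$ with resolvents.

For an endpoint $z_0$ of $I$ and $r>0$, let $a=(1+r)z_0$ and $h_{z_0,r}(z)=r/(z-a)$. On $\T$ this function has modulus at most one, and its conjugate is $rz/(1-\overline az)$. For $p\in\cP$, we have $h_{z_0,r}p\in\cP$ if $p(a)=0$, and $\overline{h_{z_0,r}}\,p\in\cP$ if $p(1/\overline a)=0$. The two operators in the formula for $\mathcal V_\tau(h_{z_0,r})$ therefore have rank at most one and norm at most one. Thus $\mathcal V_\tau(h_{z_0,r})\le2$.

If $\phi(z)\ne\phi(w)$, then some endpoint $z_0$ is within $|z-w|+\delta$ of both $z$ and $w$. Let $r$ be the smallest number of the form $2^i\delta$ with $r\ge|z-w|+\delta$. Then
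$$|h_{z_0,r}(z)-h_{z_0,r}(w)|\ge\frac{|z-w|}{4r}\ge\frac1{16}\min\left\{1,\frac{|z-w|}\delta\right\}\ge\frac{|\phi(z)-\phi(w)|}{16}.$$
At most $C\ell$ pairs $(z_0,r)$ occur. Summing over them proves the claim.

\emph{Raising the in-band level.} For $s\ge0$, let $\tau^s=e^{s\phi}\tau_2$ and $\Phi(s)=\tr[\mT(\tau^s)^{-1}\mT(\phi\tau^s)]$. With $\Pi$ the projection for $\tau^s$, differentiation gives
$$\Phi'(s)=\tr[\Pi\phi^2\Pi]-\tr[(\Pi\phi\Pi)^2]=\tfrac12\mathcal V_{\tau^s}(\phi)\le C\ell.$$
Hence $\Phi(s)\le\cK_{\tau_2}(I)+C\ell s$. On the other hand, $\mT(\tau^s)\preceq(e^s+\Theta)\mT(\tau_1)$ and $\mT(\phi\tau^s)\succeq e^s\mT(1_{I\setminus J}\tau_1)$. At $s=\log(N\Theta)$ these give
$$\Phi(s)\ge\frac N{N+1}\,\cK_{\tau_1}(I\setminus J)\ge\cK_{\tau_1}(I)-9.$$
Comparing the two bounds on $\Phi(s)$ proves the lemma.
\end{proof}

\subsection{Deterministic bounds on the learned interference}

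The learned tapers depend on $\vx$. We handle this dependence by trapping $\wh\mG$ between deterministic matrices. Let $\mG_L=\mT(1_{I^c}\mu_L)$, and define
$$\mG_-=L^5\sum_{z\in\cZ\setminus I}\sigma(z)^2\ve_z\ve_z^*,\qquad\mG_+=\Gamma\mG_-.$$
Both are positive definite, and both come from measures carried by $I^c$.

\begin{lemma}\label{lem:sandwich}
We have $\mG_-\succeq L^3\mG$, $\mG_-\succeq L^3\mG_L$, and $\mG_+\preceq L^{11}\Gamma\mR_L$. On $\cE$, we have $\mG_-\preceq\wh\mG\preceq\mG_+$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:weights}(a), $\int\sigma^{-2}d\mu=\tr[\mR_L^{-1}\mR]\le CN^3$. So for $p\in\cP$, Lemma~\ref{lem:weights}(c) gives
$$\int_{I^c}|p|^2d\mu\le CN^3\sup_{I^c}|p|^2\sigma^2\le L^2\sum_{z\in\cZ\setminus I}|p(z)|^2\sigma(z)^2.$$
The same argument applies to $\mu_L$. The upper bound on $\mG_+$ follows from $[p]_\sigma\le\|p\|_{\mu_L}$. On $\cE$, the Capon spectrum of $\wh\mR$ lies between $\sigma^2$ and $\Gamma\sigma^2$, which gives the last assertion.
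\end{proof}

In what follows we write $\vx=\vy+\vv$, where $\vy=\mA^{1/2}\vxi$ and $\vv=\mG^{1/2}\vxi'$ for new independent standard complex Gaussian vectors $\vxi,\vxi'$. On $\cE$,
\begin{equation}\label{eq:leak}
\vv^*\wh\mG^{-1}\vv\le L^{-3}\|\vxi'\|^2.
\end{equation}
For a fixed $\mM\succeq0$, the form $\vxi^*\mM\vxi$ has mean $\tr\mM$ and variance $\tr\mM^2$. Its root mean square is thus at most $\sqrt2\tr\mM$. We also use that $\tr[\mA(\mA+\mG)^{-1}]=N-\tr[\mG(\mA+\mG)^{-1}]$ increases with $\mA$ and decreases with $\mG$ in the Loewner order.

\subsection{Proof of Theorem~\ref{thm:estimate}}

Let $K=\cK_{\mu_L}(I)$, $\overline M=Lm_f$, and $\kappa(\mH)=\tr[\mB(\mB+\mH)^{-1}]$. On $I$, the density of $\mu_L$ lies between $m_f/2$ and $\overline M$. Since $1\le K\le N$, it follows that $1/\overline M\le\tr[\mR_L^{-1}\mB]\le2N/m_f$. On $\cE$, Lemma~\ref{lem:sandwich} now gives
\begin{equation}\label{eq:H}
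\mH_0:=\mG_L/\overline M\ \preceq\ \wh\mG/\overline M\ \preceq\ \wh\mH\ \preceq\ \mH_+:=(2N\Gamma/m_f)\,\mG_+.
\end{equation}
By monotonicity, $K_0:=\kappa(\mH_0)\ge K$. Since $\mR_L\preceq\overline M(\mB+\mH_0)$, we have $\mH_+\preceq2NL^{12}\Gamma^2(\mB+\mH_0)$. So Lemma~\ref{lem:stability} gives
$$\kappa(\mH_0)-\kappa(\mH_+)\le\Delta:=C\ell^8.$$
Let $\mS_0$, $\wh\mS$, and $\mS_+$ be the inverses of $\mB+\mH_0$, $\mB+\wh\mH$, and $\mB+\mH_+$. On $\cE$ we have $\mS_+\preceq\wh\mS\preceq\mS_0$. Hence $\wh K:=\sum_k\wh\lambda_k=\kappa(\wh\mH)$ lies in $[K_0-\Delta,K_0]$, which is the first assertion. We take $C_2$ large enough that $\Delta\le K/2$.

We compare $\wh S(f)$ with $S_0=\vy^*\mS_0\vy/K_0$, a fixed quadratic form in the in-band signal. Since $m_f\mB\preceq\mA\preceq M_f\mB$, its mean lies in $[m_f,M_f]$. Its variance is
$$\frac{\tr[(\mS_0\mA)^2]}{K_0^2}\le\frac{M_f^2\tr[(\mS_0\mB)^2]}{K_0^2}\le\frac{M_f^2}{K},$$
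because the eigenvalues of $\mS_0\mB$ lie in $[0,1]$. Thus $S_0-S(f)$ has root mean square at most $M_f-m_f+M_f/\sqrt K$.

On $\cE$, \eqref{eq:leak} and \eqref{eq:H} give $\vv^*\wh\mS\vv\le M_fL^{-2}\|\vxi'\|^2$. Also $\vy^*\wh\mS\vy\le M_f\|\vxi\|^2$. By the Cauchy--Schwarz inequality,
$$\left|\vx^*\wh\mS\vx-\vy^*\mS_0\vy\right|\le\vy^*(\mS_0-\mS_+)\vy+2M_fL^{-1}\|\vxi\|\|\vxi'\|+M_fL^{-2}\|\vxi'\|^2.$$
The right side no longer involves the learned tapers. Its root mean square is at most $CM_f\Delta$, since $\tr[\mA(\mS_0-\mS_+)]\le M_f\Delta$. Finally,
$$\wh S(f)-S_0=\frac{\vx^*\wh\mS\vx-\vy^*\mS_0\vy}{\wh K}+\frac{K_0-\wh K}{\wh K}\,S_0,$$
and $\wh K\ge K/2$ on $\cE$. So $1_\cE(\wh S(f)-S_0)$ has root mean square at most $CM_f\Delta/K$. The triangle inequality gives the error bound.

For the last assertion, suppose only that $\mR_L\preceq2L\mR$. Then $2\mG_L/m_f\preceq4L^2(\mB+\mG/M_f)$. By monotonicity and Lemma~\ref{lem:stability},
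$$\cK_{\mu_L}(I)\ge\kappa(2\mG_L/m_f)\ge\kappa(\mG/M_f)-C\ell^2\ge\cK_\mu(I)-C\ell^2.$$
The statement with $K=\cK_\mu(I)$ follows after increasing the constants. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\varepsilon=K^{-1/3}\le1$. Projecting $\wh\theta$ onto $[1,1+\varepsilon]$ does not increase the loss, and after this projection the minimum with $1$ has no effect. Let $\lambda_k\in[0,1]$ be the eigenvalues of $\mR^{-1}\mA$. For $\theta\ge1$, the Fisher information is
$$\tr\left[\big((\theta\mA+\mG)^{-1}\mA\big)^2\right]=\sum_k\left(\frac{\lambda_k}{1+(\theta-1)\lambda_k}\right)^2\le K.$$
The prior density $\frac2\varepsilon\sin^2(\pi(\theta-1)/\varepsilon)$ on $[1,1+\varepsilon]$ has Fisher information $4\pi^2/\varepsilon^2$. The van Trees inequality \cite{GillLevit} bounds the Bayes mean squared error below by the reciprocal of the sum of the prior's information and the average Fisher information. The supremum in the theorem is therefore at least
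$$\frac1{(1+\varepsilon)^2(K+4\pi^2\varepsilon^{-2})}\ge\frac{1-CK^{-1/3}}K.$$
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:likelihood}}

Write $\mA'=\mA+\mA^{1/2}\mV\mA^{1/2}$, where $\mV$ is Hermitian and $\|\mV\|\le\gamma$. Define
$$\mQ=\mA^{1/2}(\mA+\mG)^{-1}\mA^{1/2},\qquad\veta=\mA^{1/2}(\mA+\mG)^{-1}\vx,\qquad\mM=(\mI+\mV\mQ)^{-1}\mV.$$
Define $\wh\mQ,\wh\veta,\wh\mM$ in the same way from $\wh\mG$, and $\mQ_+$ from $\mG_+$. The matrices $\mQ$, $\wh\mQ$, and $\mQ_+$ lie between $0$ and $\mI$. The matrices $\mM$ and $\wh\mM$ are Hermitian, with norm at most $2\gamma\le1$. The Woodbury identity gives
$$\cL_{\mG}(\mA')-\cL_{\mG}(\mA)=-\log\det(\mI+\mV\mQ)+\veta^*\mM\veta,$$
and the same formula holds with hats. We work on $\cE$.

Let $\mD=\mQ-\mQ_+$, which is deterministic. By Lemma~\ref{lem:sandwich}, $0\preceq\mQ-\wh\mQ\preceq\mD\preceq\mI$ and $\mG_+\preceq L^{12}\Gamma\mR$. Lemma~\ref{lem:stability} with $\tau_1=\mu$ gives $\tr\mD\le\Delta:=C\ell^8$. Differentiating along the segment from $\wh\mQ$ to $\mQ$ shows that the two log-determinants differ by at most $2\gamma\Delta$. It remains to compare the quadratic forms.

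We have $\veta=\mQ\vxi+\vzeta$, where $\vzeta=\mA^{1/2}\mR^{-1}\vv$ is independent of $\vxi$. Let $\lambda_k$ be the eigenvalues of $\mR^{-1}\mA$. Since $\mG_+\succeq2\mG$,
$$\E\|\vzeta\|^2=\sum_k\lambda_k(1-\lambda_k)\le2\sum_k\left(\lambda_k-\frac{\lambda_k}{2-\lambda_k}\right)\le2\tr\mD\le2\Delta.$$
Similarly $\wh\veta=\wh\mQ\vxi+\wh\vzeta$, where $\|\wh\vzeta\|\le L^{-3/2}\|\vxi'\|$ by \eqref{eq:leak}. Put $\vd=\veta-\wh\veta=(\mQ-\wh\mQ)\vxi+\vzeta-\wh\vzeta$, and let
$$a_1=\|\mD^{1/2}\vxi\|+\|\vzeta\|+L^{-3/2}\|\vxi'\|,\qquad a_2=\|\mD^{1/2}\mM\veta\|.$$
These are built from Gaussian vectors that do not involve $\wh\mG$, and $\veta$ has covariance $\mQ\preceq\mI$. Hence $\E a_1^4\le C\Delta^2$ and $\E a_2^4\le C\gamma^4\Delta^2$.

For any vectors $\vw$ and $\vw'$,
$$\|(\mQ-\wh\mQ)\vw\|\le\|\mD^{1/2}\vw\|\qquad\text{and}\qquad|\vw^*(\mQ-\wh\mQ)\vw'|\le\|\mD^{1/2}\vw\|\,\|\mD^{1/2}\vw'\|.$$
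In particular $\|\vd\|\le a_1$. We also have the resolvent identities
$$\wh\mM-\mM=\wh\mM(\mQ-\wh\mQ)\mM=\mM(\mQ-\wh\mQ)\mM+\mM(\mQ-\wh\mQ)\wh\mM(\mQ-\wh\mQ)\mM.$$
Now expand
$$\wh\veta^*\wh\mM\wh\veta-\veta^*\mM\veta=\veta^*(\wh\mM-\mM)\veta+\vd^*\wh\mM\vd-2\operatorname{Re}\big(\vd^*\wh\mM\veta\big).$$
The first term is at most $2a_2^2$ in absolute value, and the second is at most $2\gamma a_1^2$. For the third,
$$|\vd^*\wh\mM\veta|\le|\vd^*\mM\veta|+a_1a_2\le2a_1a_2+|\vzeta^*\mM\mQ\vxi|+2\gamma\|\vzeta\|^2+2\gamma L^{-3/2}\|\vxi'\|\,\|\veta\|.$$
By independence, $\E|\vzeta^*\mM\mQ\vxi|^2\le4\gamma^2\,\E\|\vzeta\|^2\le8\gamma^2\Delta$. Each of these bounds thus has root mean square at most $C\gamma\Delta$, which proves the theorem. \qed

\end{document}
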